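# The price of margin updates in adaptive regularization of weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how badly AROW can perform on noise-free data with margin $\gamma$. For every $\gamma\in(0,1)$ and every value of its parameter $r$, its worst-case mistake rate is exactly $\bigl(\frac{1-\gamma}{1+\gamma}\bigr)^2$, already in the plane. For the hinge-loss version the rate is one. The failure persists for independent examples: at every large sample size, a distribution on twelve points in six dimensions forces a test error of the same order. Hence AROW with a fixed $r$ is not a PAC learner. Choosing $r$ from the sample size $T$ restores learning, but for small fixed $\gamma$ the best choice has worst-case error $\Theta(1/\log T)$.

**Keywords** Online learning · Adaptive regularization · Mistake bounds · Sample complexity

## 1 Introduction

The first guarantee usually asked of an online linear classifier is that it learns separable data. The Perceptron makes at most $1/\gamma^2$ mistakes on examples in the unit ball with margin $\gamma$ (Novikoff 1962). The second order Perceptron (SOP) also has a bound that is independent of the number of rounds (Cesa-Bianchi et al. 2005).

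AROW (Crammer, Kulesza and Dredze 2013) was designed to make confidence weighted learning (Dredze et al. 2008) tolerate label noise. It uses the update of SOP, but also applies it to examples that are classified correctly with insufficient margin. Its mistake bound involves the number $U$ of these *margin updates*, and the analysis does not control $U$. This leaves a basic question: what does AROW do when there is no noise?

In this paper we show that margin updates destroy the convergence theorem, and we measure the damage. An example whose margin is just below one barely moves the weights, yet it raises the confidence as much as a mistake does. The algorithm can therefore become very sure of a wrong classifier.

Let $\theta=(1-\gamma)/(1+\gamma)$. We prove that the largest possible number of mistakes in $T$ rounds is $(\theta^2+o(1))T$. At $\gamma=1/3$, where the Perceptron errs at most nine times, AROW can err on a quarter of all rounds. Random data do not remove the effect, since independent examples can force a rate within an absolute constant factor of $\theta^2$. Even with the best choice of $r$ for the sample size, reaching error $\epsilon$ takes $\exp(\Theta(1/\epsilon))$ examples in the worst case.

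Section 2 reviews the algorithm. Section 3 treats arbitrary sequences, Sect. 4 independent examples, and Sect. 5 the tuning of $r$. Related work is discussed in Sect. 6, and Sect. 7 is a summary.

## 2 AROW and least squares

Binary AROW depends on a labeled pair $(x_t,y_t)$ only through $z_t=y_tx_t$, which we call the example. Data have *margin $\gamma$* if there is a unit vector $u$ such that every example satisfies $\|z\|\le1$ and $u\cdot z\ge\gamma$.

We write $A_t=r\Sigma_t^{-1}$, where $\Sigma_t$ is the full confidence matrix. Initially $\mu_0=0$ and $A_0=rI$. An example $z$ is *active* if its *residual* $1-\mu\cdot z$ is positive. Inactive examples are ignored. An active example with residual $\ell_t$ causes the update

$$A_t=A_{t-1}+z_tz_t^\top,\qquad \mu_t=\mu_{t-1}+\frac{\ell_t}{1+\chi_t}A_{t-1}^{-1}z_t,\qquad \chi_t=z_t^\top A_{t-1}^{-1}z_t. \tag{1}$$

The hinge-loss version, AROW-H, replaces $\ell_t/(1+\chi_t)$ by $\min\{1/2,\ell_t/\chi_t\}$. Round $t$ is a mistake if $\mu_{t-1}\cdot z_t\le0$, and $M_T$ counts the mistakes in $T$ rounds. For a distribution, $\mathrm{err}(w)=\Pr[w\cdot z\le0]$. "Time $t$" means the state after round $t$.

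Let $\mathcal A_t$ be the set of update rounds up to $t$, and put

$$Q_t(w)=r\|w\|^2+\sum_{i\in\mathcal A_t}(1-w\cdot z_i)^2,\qquad L_t=\min_w Q_t(w).$$

Equation (1) is recursive ridge regression on $\mathcal A_t$, so the following known identities apply (Azoury and Warmuth 2001; Zhdanov and Kalnishkan 2013).

**Lemma 1** *For AROW, $Q_t(w)=L_t+(w-\mu_t)^\top A_t(w-\mu_t)$. Each update increases $L_t$ by $\ell_t^2/(1+\chi_t)$.*

We also use Theorem 1 of Crammer et al. (2013). With $U=|\mathcal A_T|-M_T$, it states that for every $u$,

$$M_T\le\sum_{t\in\mathcal A_T}(1-u\cdot z_t)_+ +\sqrt{r\|u\|^2+\sum_{t\in\mathcal A_T}(u\cdot z_t)^2}\ \sqrt{\ln\det(A_T/r)+U}-U. \tag{2}$$

For finitely supported data it is convenient to rescale the coordinates. We specify example $i$ by a residual function $\rho_i(w)=1-\sum_jc_{ij}w_j$ and give coordinate $j$ a *penalty* $\lambda_j>0$. The actual example has coordinates $c_{ij}\sqrt{r/\lambda_j}$. In the variables $w_j=\mu_j\sqrt{r/\lambda_j}$ we have $Q_t=\sum_j\lambda_jw_j^2+\sum_in_i\rho_i^2$, where the *count* $n_i$ is the number of updates so far on example $i$. The current weights therefore satisfy the *balance equations*

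$$\lambda_jw_j=\sum_in_i\rho_i\,c_{ij}. \tag{3}$$

## 3 Arbitrary sequences

**Theorem 1** *Fix $\gamma\in(0,1)$, $r>0$ and $d\ge2$. Over sequences in $\mathbb R^d$ with margin $\gamma$, AROW satisfies $\max M_T=(\theta^2+o(1))T$. On one infinite sequence in the plane, $\limsup M_T/T=\theta^2$.*

**Theorem 2** *The same statements hold for AROW-H with $\theta^2$ replaced by $1$.*

*Remark 1* The upper bound comes from Eq. (2). Thus that bound is asymptotically tight in the worst case, and its dependence on $U$ cannot be removed.

*Remark 2* Crammer et al. (2013, Remark 7) ask for a mistake bound for AROW-H. By Theorem 2, no bound in terms of $T$ and the norm and hinge loss of a reference vector can guarantee a mistake rate below one, even when that loss is zero.

The lower bounds rest on two lemmas, which hold for both algorithms. Let $Z=\{(s,v):s>\gamma,\ s^2+v^2<1\}$. A *relaxed run* uses examples from $Z$ with $\mu_{t-1}\cdot z_t\le1$ and updates on all of them. A *tie*, $\mu_{t-1}\cdot z_t=1$, increases $A$ and leaves $\mu$ unchanged.

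**Lemma 2** *Every finite relaxed run is a limit of true runs in $Z$ that update on every round. Each round with $\mu_{t-1}\ne0$ and $\mu_{t-1}\cdot z_t\le0$ has strictly negative margin in these runs.*

*Proof* For $\delta>0$ define a perturbed run recursively. If $\mu_{t-1}=0$, keep $z_t$. Otherwise add to $z_t$ the multiple of $\mu^\delta_{t-1}$ that makes its margin equal to $\mu_{t-1}\cdot z_t-\delta$. By induction and continuity of the update, all examples and states converge to the original ones as $\delta\to0$. The claim follows because $Z$ is open. □

Call $\{z:w\cdot z=1\}$ the *line of $w$*.

**Lemma 3** *Suppose that some example in $Z$ is active, and that the line of $w$ meets $Z$. Then a finite relaxed run brings $\mu$ arbitrarily close to $w$.*

*Proof* Repeating an active example $z$ moves $\mu$ in the fixed direction $A^{-1}z$, and the margin of $z$ tends to one. Indeed, for AROW the residual after $i$ repetitions is $\ell/(1+i\chi)$. For AROW-H the margin grows by $\chi/(2+2i\chi)$, $i=0,1,\dots$, until it reaches one. So we may assume that the line of $\mu$ meets $Z$.

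Suppose first that the lines of $\mu$ and $w$ cross at $p\in Z$. Choose an active $p'\in Z$ on the line of $w$. The vectors $p$ and $p'$ are linearly independent. Present the tie $p$ a total of $k$ times, producing $A'=A+kpp^\top$, and then repeat $p'$. The weights approach

$$\mu+(1-\mu\cdot p')\frac{A'^{-1}p'}{p'^\top A'^{-1}p'}.$$

As $k\to\infty$, $A'^{-1}$ tends to a positive semidefinite matrix with kernel $\mathbb Rp$. The displayed vector thus tends to the vector with margin one on both $p$ and $p'$, which is $w$.

In general, choose a line that avoids the origin and crosses both lines inside $Z$. Crossing inside $Z$ is an open condition, so we can apply the first case twice. □

*Proof of Theorem 1* **Upper bound.** Let $u$ be the unit separator, $s_t=u\cdot z_t\in[\gamma,1]$ and $n=|\mathcal A_T|$. Let $S_1$ and $S_2$ be the sums of $s_t$ and $s_t^2$ over $\mathcal A_T$. Equation (2) becomes

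$$U+\ln\det(A_T/r)\ge S_1^2/(r+S_2).$$

Summing $(s_t-\gamma)(1-s_t)\ge0$ gives $(1+\gamma)S_1\ge S_2+\gamma n\ge2\sqrt{\gamma nS_2}$. This is Kantorovich's inequality, $S_1^2\ge(1-\theta^2)nS_2$. Since $S_2\ge\gamma^2n$, we obtain

$$M_T=n-U\le\theta^2T+r/\gamma^2+d\ln\bigl(1+T/(rd)\bigr).$$

**Lower bound.** By Lemma 2 it suffices to construct a relaxed run. Fix a rectangle $[s_-,s_+]\times[-h_0,h_0]\subset Z$. Let $\vartheta=(s_+-s_-)/(s_++s_-)$ and $0<\epsilon<\vartheta^2/2$. Write $\mu_t=(m_t,\omega_t)$ and $z_t=(s_t,v_t)$. Let $h>0$ be small. Constants in $O(\cdot)$ below do not depend on $h$ or $T$.

By Lemma 3, we reach $|m|\le1$ and $1/h\le\omega\le3/h$ at a time $t_0$ independent of $T$. Afterwards we take $s_t$ from a fixed sequence in $\{s_-,s_+\}$ in which $s_-$ has limiting frequency $s_+/(s_-+s_+)$. Put $T'=T-\lfloor(\vartheta^2-2\epsilon)T\rfloor$.

- For $t_0<t\le T'$, choose $v_t$ to make a tie. Then $|v_t|\le2h$.
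- For $T'<t\le T$, choose $v_t$ to make the margin zero.

We must show that the second choice is possible and stays in the rectangle. Write

$$A_t=\begin{pmatrix}\alpha_t&\alpha_t\beta_t\\ \alpha_t\beta_t&\alpha_t\beta_t^2+\phi_t\end{pmatrix},\qquad \bar m_t=\frac1{\alpha_t}\sum_{i\le t}s_i\in(0,1/\gamma].$$

The first normal equation is $m_t=\bar m_t-\beta_t\omega_t$. By Lemma 1,

$$\phi_t\omega_t^2=\min_mQ_t(m,0)-L_t.$$

The chosen frequencies give $\min_mQ_t(m,0)=t-\alpha_t\bar m_t^2=\vartheta^2t+o(t)$. A tie adds nothing to $L_t$, and a round of margin zero adds at most one. Hence for large $T$ and $T'\le t\le T$,

$$T\ge\phi_t\omega_t^2\ge\vartheta^2t-(t-T')-o(T)\ge\epsilon T. \tag{4}$$

In particular $\omega_t\neq0$, so the next example is defined.

For $t>T'$ let $e_t=v_t-\beta_{t-1}s_t$. The zero margin means that $e_t=-\bar m_{t-1}s_t/\omega_{t-1}$. Since $\phi_t=\min_\beta(-\beta,1)A_t(-\beta,1)^\top$, Eq. (4) gives

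$$\phi_t\le\phi_{t-1}+e_t^2\le\phi_{t-1}\Bigl(1+\frac1{\gamma^2\epsilon T}\Bigr).$$

Also $\phi_{T'}\le Th^2$, so $\phi_t=O(Th^2)$ throughout. By Eq. (4), $1/|\omega_t|=O(h)$, and hence $e_t=O(h)$.

Finally, $\beta_t=\beta_{t-1}+s_te_t/\alpha_t$, where $\alpha_t\ge\gamma^2T'=\Omega(T)$. For large $T$ we have $|\beta_{T'}|\le(t_0+2hT)/\alpha_{T'}=O(h)$. So $\beta_t$ and $v_t$ are $O(h)$, and the run stays in the rectangle when $h$ is small.

Each of the last $T-T'$ rounds is a mistake. Letting $\epsilon\to0$, $s_-\to\gamma$ and $s_+\to1$ proves the first claim. The last example of the run is still active, so Lemma 3 applies again. Concatenating ever longer and more accurate runs proves the second claim. □

*Proof of Theorem 2* Reach the same weights at time $t_0$. Let $p_\pm$ be the ties with first coordinates $s_\pm$, and present each $\lceil\epsilon T\rceil$ times. Then repeat $z=(s_-,-h_0)$, whose margin is at most $1-h_0/h$.

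Since $|\det(p_-,p_+)|=(s_+-s_-)/\omega$, the coefficients of $z$ in the basis $p_\pm$ are $O(1/h)$. After the ties, therefore, $\chi=z^\top A^{-1}z=O(1/(h^2T))$. For large $T$, the repetitions raise the margin of $z$ by at most

$$\sum_{i=0}^{T-1}\frac{\chi}{2(1+i\chi)}\le\frac{\chi+\ln(1+T\chi)}2=O(\ln(1/h)).$$

For small $h$ the margin stays negative, so $M_T\ge(1-2\epsilon)T-t_0-2$. The runs can be concatenated as before. □

## 4 Independent examples

The sequences above follow the algorithm's weights precisely. We now obtain a comparable failure from a distribution.

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. For every $\gamma\in(0,1)$ and all large $T$, each statement below holds for some distribution with margin $\gamma$ on twelve points of $\mathbb R^6$, simultaneously for all $r\in[\ln^{-10}T,\ln^{10}T]$.*

*(a) With probability at least $1/2$, AROW has $\mathrm{err}(\mu_t)\ge c\theta^2$ for all $t\in[T/10,T]$.*

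*(b) With probability at least $1-C\gamma^{1/8}$, AROW has $\mathrm{err}(\mu_t)\ge1-C\gamma^{1/8}$ for all $t\in[C\gamma^{1/8}T,T]$.*

*For smaller $r$ the same holds with a distribution that depends on $r$.*

*Remark 3* With Theorem 1, part (a) shows that the worst-case expected mistake rate on independent examples is $\Theta(\theta^2)$ in every fixed dimension $d\ge6$.

*Remark 4* The distribution depends on $T$, as is usual in distribution-free lower bounds. All the hypotheses in (a) misclassify the same point, so a majority vote over $\mu_1,\dots,\mu_T$ fails too.

### 4.1 The distribution

Fix positive constants $\eta\le1/2$, $\delta\le1$, $q\le1/20$, $p\le1-3q$, $v$ and $s$ such that

$$1+\eta\le v\le s<\frac{1-\eta}\gamma,\qquad 60p(\kappa+\delta)^2\le\delta q^8,\quad\text{where }\kappa=\frac{v+\delta}{s-1}. \tag{5}$$

In this section, implicit constants may depend on these numbers. We ignore the rounding of interval lengths. Put

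$$\Lambda=\ln T,\quad \epsilon=\Lambda^{-11},\quad \sigma=T^{-1/5},\quad N=T^{2/5},\quad W=2T^{9/20},$$

$$B_0=0,\quad B_1=T^{1/6},\quad B_2=T^{1/3},\quad \beta=\frac{v+\delta}{2\epsilon(\eta+B_2)}.$$

The weights are $w=(m,a_1,a_2,a_3,b_1,b_2)$. Let $Y_0=\eta m$, and let $Y_j=\eta m+b_j$ for $j=1,2$.

| Example | Residual | Probability |
|---|---|---|
| $H$ | $1-m$ | the remainder |
| $K_j$, $j=1,2,3$ | $1-m+Y_{j-1}-a_j$ | $q^{2j-8}/T$ |
| $P_j$, $j=1,2,3$ | $1-m+a_j-2\epsilon Y_{j-1}$ | $T^{-1/20}$ |
| $D_j$, $j=1,2$ | $1-m+a_j-\epsilon Y_{j-1}-\sigma b_j$ | $T^{-1/2}$ |
| $S_j$, $j=1,2$ | $1-sm+(s-1)b_j/B_j$ | $q$ |
| $V$ | $1-vm+\beta a_3$ | $p$ |

In each example the coefficient of $-m$ lies in $[1-\eta,s]$, and the other coefficients form a vector of norm at most $2$. Put $c_0=\gamma/(1-\eta)$ and $c_1=\frac12\sqrt{1-c_0^2s^2}$. Give $m$ the penalty $\lambda_0=r/c_0^2$ and the other coordinates the penalty $\lambda=r/c_1^2$. The actual examples then have margin $\gamma$ and do not depend on $r$. If $r<\Lambda^{-10}$, take $\lambda=1/c_1^2$ instead. In all cases $\lambda_0,\lambda=O(\Lambda^{10})$ and $\lambda\ge\Lambda^{-10}$.

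The mechanism is as follows. The rare example $K_j$ displaces $a_j$ and activates $P_j$ and $D_j$. The example $P_j$ collects a large count before $D_j$ is seen. This makes $a_j$ hard to move, so $D_j$ pushes on $b_j$ until $S_j$ stops it near $B_j$. Each stage multiplies the scale of the weights by about $T^{1/6}$. At the third stage the scale is so large that $o(T)$ updates on $P_3$ hold $a_3$ in place against $\Theta(T)$ updates on $V$.

### 4.2 Analysis

Let $\tau_j$ be the first round on which $K_j$ appears. We work on the event that all of the following hold.

- (E1) $2q^{9-2j}T\le\tau_j\le q^{7-2j}T$ for $j=1,2,3$.
- (E2) Each $K_j$ appears at most $\Lambda$ times, each $D_j$ at most $2\sqrt T$ times, and $V$ at most $2pT$ times.
- (E3) No $P_j$ or $D_j$ appears in the first $T^{1/40}$ rounds, and $D_j$ does not appear in the $W$ rounds after $\tau_j$.
- (E4) An example of probability $\pi$ appears at least $\pi k/2$ times in every interval of $k\ge\Lambda^2/\pi$ rounds.

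By a union bound and Markov's inequality, (E1) fails with probability at most $9q$. By union and Chernoff bounds, the others fail with probability $o(1)$. By (E1), each of $\tau_1$, $\tau_2-\tau_1$ and $\tau_3-\tau_2$ is at least $q^7T$, and $\tau_3\le qT$.

Consider the point with $m=1$, $b_j=B_j$ and $a_j=2\epsilon(\eta+B_{j-1})$. There $H$, $P_j$ and $S_j$ have residual zero, and $V$ has residual $1+\delta$. The residuals of $K_j$ and $D_j$ are $O(T^{1/3})$ and $O(T^{1/6})$. Since the current weights minimize $Q_t$, (E2) gives at all times

$$\sum_in_i\rho_i^2\le(1+\delta)^2n_V+O(T^{5/6}). \tag{6}$$

Call a quantity *negligible* if it is $O(T^{-a})$ for some fixed $a>0$.

**Lemma 4** *Before round $\tau_1$, the example $H$ is always active. The only other updates are on $S_1$, $S_2$ and $V$, and they occur in the first $\Lambda^{12}$ rounds.*

*Proof* We use induction on time. Evaluating $Q_t$ at $m=1$, with the other weights zero, gives $L_t=O(\Lambda^{12})$. So $n_i|\rho_i|\le\sqrt{n_iL_t}=O(\Lambda^{12})$ for $i\in\{S_1,S_2,V\}$. By Eq. (3), $a_1=a_2=0$, and $a_3,b_1,b_2$ are negligible.

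Put $n_S=n_{S_1}+n_{S_2}$ and $G=\lambda_0+n_H+s^2n_S+v^2n_V$. The balance equation for $m$ is $Gm=n_H+sn_S+vn_V+e$, where $e$ is negligible and vanishes if $n_S=n_V=0$. Therefore

$$\begin{aligned}G(1-m)&=\lambda_0+(s^2-s)n_S+(v^2-v)n_V-e,\\ G(sm-1)&=(s-1)n_H+v(s-v)n_V-\lambda_0+se,\\ G(vm-1)&=(v-1)n_H-s(s-v)n_S-\lambda_0+ve.\end{aligned}$$

The first line is positive, so $H$ is active. For $t\ge\Lambda^{11}$ we then have $n_H=\Omega(t)$ and $G=O(t)$. By the second line $sm-1=\Omega(1)$, so $S_1$ and $S_2$ are inactive and $n_S\le\Lambda^{11}$. The third line now shows that $V$ is inactive for $t\ge\Lambda^{12}$.

For $t\ge T^{1/40}$ the first line makes $1-m$ negligible, so all $P_j$ and $D_j$ have residual at most $-\epsilon\eta/2$. By (E3) they do not appear earlier. □

**Lemma 5** *Let $j\in\{1,2\}$ and $\tau_j\le t<\tau_{j+1}$. At time $t$, the example $V$ and all $P_i,D_i,S_i$ with $i>j$ are inactive. If $t\ge\tau_j+2T^{9/10}$, then $S_j$ is active.*

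*Proof* We again use induction, so everything proved below is available at earlier times. Thus $n_V\le\Lambda^{12}$, and by (E4),

$$n_H\ge q^8T/3,\qquad n_{S_i}\ge q^8T/3\quad(i<j). \tag{7}$$

By Eq. (6), the residuals of these examples are negligible. Hence $Y:=Y_{j-1}=(1+o(1))(\eta+B_{j-1})$ and $1-m=o(\epsilon Y)$. The same estimates hold at time $\tau_j-1$, when $a_j=0$. So $K_j$ causes an update on round $\tau_j$.

The examples $K_i,P_i,D_i$ with $i>j$ have count zero. Dropping the index $j$, the balance equations for $a$ and $b$ are

$$n_P\rho_P+n_D\rho_D=n_K\rho_K-\lambda a, \tag{8}$$

$$\sigma n_D\rho_D=\lambda b+(s-1)n_S\rho_S/B. \tag{9}$$

If $\rho_P\le0$, then $a\le3\epsilon Y$. In that case the right side of Eq. (8) is at least $Y/2$, because $n_K\ge1$ and $\epsilon\lambda=o(1)$. Thus

$$\rho_P\le0\ \Longrightarrow\ n_D\rho_D\ge Y/2+n_P|\rho_P|. \tag{10}$$

Since $\rho_P=\rho_D-\epsilon Y+\sigma b$ and $\sigma B=O(T^{-1/30}Y)$, we also have

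$$b\le2B\ \Longrightarrow\ \rho_P\le\rho_D-\epsilon Y/2. \tag{11}$$

Finally, $\rho_S=(s-1)(b/B-1)+o(1)$.

*The example $D$ is active.* Otherwise Eq. (9) forces $b\le2B$. Then $\rho_P<0$ by Eq. (11), contradicting Eq. (10). It follows that $b\ge0$, since $b<0$ would make the right side of Eq. (9) negative.

*The counts become large.* By Eq. (10), $P$ is active while $n_D=0$. So (E3) and (E4) give $n_P\ge N$ by time $\tau_j+W$. Also $n_D\ge N$ by time $\tau_j+2T^{9/10}$.

*After that time $S$ is active.* Otherwise $b\le2B$, and Eq. (9) gives

$$n_D\rho_D\le2\lambda B/\sigma=O(\lambda T^{11/30}Y)=o(\epsilon NY).$$

Then $\rho_D=o(\epsilon Y)$, and $\rho_P\le-\epsilon Y/3$ by Eq. (11). Now Eq. (10) gives $n_D\rho_D\ge\epsilon NY/3$, a contradiction.

*The later examples are inactive.* Among updated examples, a coordinate $a_i$ or $b_i$ with $i>j$ occurs in at most one, namely $S_2$ or $V$. That example has count $n\le\Lambda^{12}$ and residual $g+\zeta x$, where $x$ is the coordinate, $g=O(1)$, and $\zeta$ is negligible. Equation (3) gives $x=-n\zeta g/(\lambda+n\zeta^2)$, which is negligible. Together with $b_j\ge0$, this gives $Y_{i-1}\ge\eta-o(1)$. So $P_i$ and $D_i$ have residual at most $-\epsilon\eta/2$, while $\rho_{S_i}=1-s+o(1)$ and $\rho_V=1-v+o(1)$. □

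*Proof of Theorem 3* By Lemma 5, Eq. (7) holds with $j=3$ from time $\tau_3-1$ onward. Up to time $\tau_3+W$ we have $n_V=O(T^{9/20})$. During this period Eq. (6) shows that $1-m$ is negligible and $Y_2=(1+o(1))B_2$. Since $a_3$ is negligible at time $\tau_3-1$, the example $K_3$ causes an update.

The balance equation for $a_3$ is Eq. (8) with $\beta n_V\rho_V$ in place of $n_D\rho_D$. Suppose that $P_3$ were inactive at a time in $[\tau_3,\tau_3+W]$. As in Eq. (10), we would have $a_3\le3\epsilon Y_2$ and $\beta n_V\rho_V\ge Y_2/2$. The first inequality bounds $\rho_V$ above by a constant. The second then gives $n_V=\Omega(\epsilon T^{2/3})$, a contradiction. Hence $n_{P_3}\ge N$ at time $\tau_3+W$.

Now let $t\ge\tau_3+W$ and $\Delta=1+\delta-\rho_V$. Eliminating $m$, $b_2$ and $a_3$ from the residuals in the table gives the identity

$$\Delta=(\kappa+\delta+o(1))\rho_H-(\kappa+o(1))\rho_{S_2}-\beta\rho_{P_3}.$$

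Note that $\beta^2/N=o(1/T)$. The Cauchy–Schwarz inequality and Eqs. (6) and (7) give

$$\Delta^2\le\frac{7(\kappa+\delta)^2}{q^8T}\Bigl(n_V\bigl[(1+\delta)^2-\rho_V^2\bigr]+O(T^{5/6})\Bigr).$$

If $\Delta\ge\delta$, the square bracket is at most $4\Delta$. Then $\Delta\le56p(\kappa+\delta)^2/q^8+o(1)<\delta$ by Eq. (5), a contradiction. So $\rho_V>1$. We have shown that, with probability at least $1-9q-o(1)$, every $\mu_t$ with $2qT\le t\le T$ misclassifies $V$ and has error at least $p$.

It remains to satisfy Eq. (5). For (a), take $\eta=\theta/2$, $s=v=1+\eta$, $\delta=1$ and $q=1/20$. Then $\kappa+\delta\le6/\theta$, so $p=q^8\theta^2/2160$ is allowed.

For (b) we may assume that $\gamma$ is small, by enlarging $C$. Take $\eta=1/2$, $v=2$, $s=1/(4\gamma)$ and $\delta=\gamma$. Then $\kappa+\delta\le10\gamma$, so $q=3\gamma^{1/8}$ and $p=1-3q$ are allowed. □

## 5 Tuning the regularization

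Theorem 3 needs single examples to move the weights substantially, which a large $r$ prevents. We therefore consider

$$\mathcal E_T(\gamma)=\inf_{r>0}\ \sup_{\mathcal D}\ \mathrm E[\mathrm{err}(\mu_T)],$$

where $\mathcal D$ ranges over distributions with margin $\gamma$ in any finite dimension.

**Theorem 4** *There are absolute constants $c,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and all large $T$,*

$$\frac c{\ln T}\le\mathcal E_T(\gamma)\le\frac{e^6}{\gamma^2\ln T}.$$

*The upper bound holds for every $\gamma$, with $r=\sqrt T$.*

*Remark 5* The Perceptron hypothesis from a uniformly random round has expected error at most $1/(\gamma^2T)$. The gap in sample complexity is therefore exponential.

**Lemma 6** *There are absolute constants $c,\gamma_0>0$ such that, for large $T$ and $\ln^{10}T\le r\le cT/\ln T$, some distribution with margin $\gamma_0$ in dimension $\lceil\ln T\rceil+1$ gives $\mathrm{err}(\mu_T)\ge c/\ln T$ with probability $1-o(1)$.*

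We prove this lemma in the Appendix.

*Proof of Theorem 4* **Upper bound.** Let $F(w)=\mathrm E(1-w\cdot z)_+^2\ge\mathrm{err}(w)$. Condition on time $t$. Put $F=F(\mu_t)$, $\ell=(1-\mu_t\cdot z)_+$ and $g=\mathrm E[\ell z]$, so that $\|g\|\le\mathrm E\ell\le\sqrt F$. The next step $\Delta$ satisfies $\|\Delta\|\le\ell/r$ and $\|\Delta-\ell A_t^{-1}z\|\le\ell/r^2$. From $F(\mu_t+\Delta)\le F-2g\cdot\Delta+\|\Delta\|^2$ we get

$$\mathrm E\,F(\mu_{t+1})\le(1+3/r^2)F-2g^\top A_t^{-1}g.$$

For $w^*=u/\gamma$ we have $g\cdot(w^*-\mu_t)\ge F$. By Lemma 1,

$$(w^*-\mu_t)^\top A_t(w^*-\mu_t)\le Q_t(w^*)\le(r+t)/\gamma^2.$$

Hence $g^\top A_t^{-1}g\ge\gamma^2F^2/(r+t)$.

Take $r=\sqrt T$, $a=1+3/T$ and $f_t=\mathrm EF(\mu_t)$. By Jensen's inequality, $f_{t+1}\le af_t-2\gamma^2f_t^2/(r+t)$. We may assume that all $f_t$ are positive, and then

$$\frac1{f_{t+1}}\ge\frac1{af_t}+\frac{2\gamma^2}{a^2(r+t)}.$$

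Iterating gives $1/f_T\ge2\gamma^2a^{-T-1}\ln(1+\sqrt T)\ge e^{-6}\gamma^2\ln T$.

**Lower bound.** Theorem 3 and Lemma 6 cover $r\le cT/\ln T$. For larger $r$, use two examples with residuals $\rho_H=1-m$ and $\rho_V=1+m-b$, and both penalties equal to $\lambda=4r$. They have margin at least $1/5$. Give $V$ probability $p=\lambda/(20\lambda+10T)=\Omega(1/\ln T)$.

With $f=n_V\rho_V$, Eq. (3) gives $m=(n_H-f)/(\lambda+n_H)$ and $b=f/\lambda$. Solving shows that $0<\rho_V<2$ and $m<1$, so every round is an update. With probability $1-o(1)$ we have $n_H\ge T/2$ and $n_V\le2pT$ at time $T$. Then

$$m-b\ge\frac T{2\lambda+T}-\frac{8pT}\lambda>0,$$

so $V$ is misclassified. □

## 6 Related work

The closest results are upper bounds. Orabona and Crammer (2010) rederived a bound for AROW in a general framework and proposed NAROW, which limits the growth of the confidence. Orabona, Crammer and Cesa-Bianchi (2015) slightly improved the bound and extended it to diagonal updates. These bounds for AROW, like Eq. (2), depend on the margin updates made during the run. We know of no earlier proof that AROW itself fails on separable data.

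Batch least squares can misclassify separable data, whereas minimizing the squared hinge loss does not (van Rooyen et al. 2015). Our constructions use the fact that AROW replaces a squared hinge term by a permanent square once it has updated on it. The lower bounds of Long and Servedio (2010) for convex losses rely on label noise, which is absent here.

Two of our ingredients have counterparts for other adaptive methods. Rare examples drive the nonconvergence of Adam (Reddi et al. 2018). Ou and Wang (2026) inflate the accumulator of AdaGrad so that a displacement persists. The upper bound in Theorem 4 adapts the standard recursion for smooth convex minimization.

## 7 Summary

On data with margin $\gamma$, the worst-case mistake rate is $\theta^2$ for AROW and one for AROW-H. Independence improves the rate of AROW by at most a constant factor, and tuning $r$ to the sample size gives only logarithmic decay of the error.

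These are asymptotic worst-case results for the full-matrix algorithm, and the stochastic constructions need very large $T$. They do not conflict with its good empirical record. We have not treated diagonal updates, the selection of $r$ by validation over an unrestricted range, or convergence on one fixed distribution.

## Appendix: Proof of Lemma 6

The idea is to activate two frequent examples alternately, so that the confidence in one weight grows linearly. The alternation is driven by coordinates whose penalties are overcome at geometrically spaced times.

**Construction.** Let $R$ be a large absolute constant. Here $O$ and $\Omega$ hide constants independent of $R$, and $o(\cdot)$ refers to $T\to\infty$ with $R$ fixed. Put

$$J=\lceil\ln T\rceil,\quad\epsilon=R^{-20}/J,\quad\delta=R^3\epsilon,\quad\lambda=16R^4r,\quad t_k=R^{k-4}\lambda/\epsilon\quad(0\le k\le J).$$

Then $t_J\ge T$, and we choose $c$ small enough that $T\ge200t_1$. The weights are $(m,b_1,\dots,b_J)$. Let $X=\delta(b_1-2b_2+2b_3-2b_4+\cdots)$.

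| Example | Residual | Probability |
|---|---|---|
| $H_\pm$ | $\rho_\pm=1-m\mp X$ | half the remainder each |
| $D_k$, $1\le k\le J$ | $1-m/2-b_k/4$ | $p_k=\epsilon(R^{-k}+1/J)$ |
| $S_k$, $1\le k\le J$ | $1-2m+b_k$ | $p_S=R^{10}\epsilon$ |
| $V$ | $1-2m+3b_1$ | $R^{-3}\epsilon$ |

The penalty of $m$ is $\lambda$, and that of $b_k$ is $p_kt_k\ge16r$. The actual examples lie in the unit ball and have margin $\gamma_0=1/(8R^2)$.

Since $r\ge\ln^{10}T$, the following event has probability $1-o(1)$: in every interval of at least $\lambda$ rounds, each example appears between half and twice its expected number of times. We work on this event.

Let $n_\pm$ be the counts of $H_\pm$ and $n=n_++n_-$. Let $E$ be the contribution of all other examples to the balance equation for $m$. That equation gives

$$n(1-m)=\lambda m-E+(n_+-n_-)X,\qquad n\rho_\pm=\lambda m-E\mp2n_\mp X. \tag{12}$$

The balance equation for $b_k$ is

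$$p_kt_kb_k=n_{D_k}\rho_{D_k}/4-n_{S_k}\rho_{S_k}+\xi_k, \tag{13}$$

where $\xi_k$ is the contribution of $H_\pm$ and, if $k=1$, of $V$.

Put $t_*=R^4\lambda=o(t_0)$ and $\bar t=\max\{t,t_0\}$. We prove by induction on $t\in[t_*,T]$ that

$$t(|1-m|+|X|)\le R^7\epsilon\bar t,\qquad\max_k|b_k|\le3. \tag{14}$$

**The start.** Let $t\le t_*$. The examples other than $H_\pm$ have total count $O(R^{-6}\lambda)$, and each has count $o(\lambda)$. Evaluating $Q_t$ at $m=1$, $b=0$ gives $L_t\le2\lambda$.

By Cauchy–Schwarz, $E=O(R^{-3}\lambda)$, and the right side of Eq. (13) is $o(\lambda)$ uniformly in $k$. So $\max_k|b_k|$ and $X$ are $o(1)$. Equation (12) gives $(\lambda+n)(1-m)=\lambda(1+O(R^{-3}))$. Thus both $H_\pm$ are active up to time $t_*$. At that time $t(|1-m|+|X|)=O(\lambda)$, and Eq. (14) holds because $R^7\epsilon t_0=R^3\lambda$.

**The coordinates $b_k$.** Under Eq. (14), one update moves the weights by $O(1/r)=o(\epsilon)$. We may therefore assume Eq. (14) at time $t$ with its right sides doubled, together with all conclusions below at earlier times. Then $|1-m|=O(1/R)$, all residuals are $O(1)$, and

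$$\xi_k=O(\delta R^7\epsilon\bar t)+O(R^{-3}\epsilon t)\mathbf 1_{k=1}=O(R^{-2})p_k\bar t.$$

We draw three conclusions from Eq. (13).

1. *If $t\le t_k$, then $|b_k|\le\bar t/(2t_k)$ and $S_k$ is inactive.* Indeed, $n_{S_k}\le2p_St_*\le2R^{-2}p_k\bar t$ and $n_{D_k}\le2p_k\bar t$. The claim follows from
$$(p_kt_k+n_{D_k}/16)\,b_k=n_{D_k}(1-m/2)/4+O(R^{-2})p_k\bar t.$$

2. *$D_k$ is active.* Otherwise $b_k>3/2$ and $\rho_{S_k}>1/3$, so $p_kt_k+n_{S_k}/3\le|\xi_k|$. This is false for $t\le200t_k$. It is false later because, by item 3, $n_{S_k}\ge p_St/4$.

3. *If $t\ge100t_k$, then $S_k$ is active.* Otherwise $b_k\le1.1$ and $\rho_{D_k}\ge1/5$. By item 2, $n_{D_k}\ge p_kt/3$. Then $p_kt_kb_k\ge p_kt/70$, a contradiction.

For $t\ge200t_k$, Eq. (13) and $n_{S_k}\ge p_St/4$ give $b_k=2m-1+O(p_k/p_S)$. At earlier times, $b_k<3$ by item 2, and $b_k<0$ implies $b_k\ge-|\xi_k|/(p_kt_k)\ge-1$. This proves the second part of Eq. (14).

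We also have $n_{S_k}|\rho_{S_k}|=O(p_k\bar t)$, by item 1 for $t\le t_k$ and by Eq. (13) afterwards. Since $\sum_kp_k\le2\epsilon$, it follows that $E=O(\epsilon\bar t)$.

At most one $k$ satisfies $t_k<t<200t_k$, and the partial sums of $1,-2,2,-2,\dots$ alternate between $1$ and $-1$. Summing the estimates for $b_k$ therefore gives $X=O(\delta)$. In the interval $I_k=[\sqrt R\,t_k,\,2\sqrt R\,t_k]$, $k\ge1$, it gives

$$X=\delta\bigl((-1)^{k-1}+O(R^{-1/2})\bigr).$$

**The coordinate $m$.** For $t\le t_0$, Eq. (12) gives $n\rho_\pm\ge\lambda/2-O(\delta t_0)>0$, since $\delta t_0=\lambda/R$. So both $H_\pm$ are active throughout $I_0:=[0,t_0]$.

Let $t\in I_k$ with $k$ odd. The example $H_+$ was active throughout $I_{k-1}$, so $n_+=\Omega(R^{-3/2}t)$. By Eq. (12),

$$n\rho_-\ge n_+\delta-O(\epsilon t)>0.$$

Thus $H_-$ is active in $I_k$. Symmetrically, $H_+$ is active in $I_k$ for even $k$. Consequently $n=\Omega(R^{-3/2}t)$ at all times $t\ge t_*$. Using $\lambda\le R^4\epsilon\bar t$ in Eq. (12), we get

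$$t(|1-m|+|X|)\le\frac tn(\lambda m+|E|)+2t|X|=O(R^{11/2})\epsilon\bar t.$$

For large $R$ this proves the first part of Eq. (14) and closes the induction.

At time $T\ge200t_1$, both $m$ and $b_1$ are $1+O(1/R)$. So $\rho_V>1$, and $\mathrm{err}(\mu_T)\ge R^{-23}/J$. □
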